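# Recovering Unseen Labels via Weak Indirect Supervision: A Sharp Noise Threshold at √2 − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Indirect Supervision (WIS) builds training labels for unseen classes from noisy sources that predict other, related classes. Its existing distinguishability test rules out a swap of two labels, but does not tell whether unlabeled votes determine the labels. We answer this question for sources with independent errors, unknown confusion matrices and an arbitrary label distribution. Some noise can be tolerated if and only if every two unseen labels are separated by three sources.

Our main result concerns yes/no sources whose labels do not partially overlap an unseen label. For these, the same test guarantees recovery at all error rates below $\sqrt2-1\approx0.414$, whatever the size of the label graph. The constant is optimal, even if every pair is separated arbitrarily many times. With separate bounds $\alpha,\beta$ on the false positive and false negative rates, the sharp condition is $(1+\alpha)(1+\beta)<2$. Sources with three outputs admit no such constant: the worst-case tolerance for $k$ unseen labels is $\Theta(1/\log k)$.

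## 1 Introduction

Hand labels are expensive, and weak supervision replaces them with the votes of noisy sources whose accuracies are learned without ground truth (Ratner et al., 2016). A classical fact supports this practice. For a binary label, three independent sources with error rates below $1/2$ determine their own accuracies, and with them the posterior of the label (Kruskal, 1977; Allman et al., 2009).

Zhang et al. (2022) introduced Weak Indirect Supervision, in which no source predicts a target label. To classify {"dog", "wolf", "cat", "lion"}, one might have a source for "caninae" versus "felidae" and another for "domestic" versus "wild". Such sources are *indirect labeling functions* (ILFs), and a *label graph* relates their outputs to the targets. Zhang et al. asked how to tell from the graph whether the targets can be told apart. They proved that their model cannot exchange two unseen labels precisely when some seen label relates differently to them. However, an exchange is only one way to fit the votes with wrong labels, and their generalization bound assumes that the parameters can be estimated.

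This leaves two questions: (1) *for which label graphs do the votes determine the posterior of the unseen label?* and (2) *how noisy may the ILFs be?*

The classical theory does not settle them. Each ILF confuses many classes, and the sources that separate one pair may be useless for another. Kruskal's theorem needs a single division of the sources into three groups that serves all pairs at once. We show that three sources for each pair suffice, even when no such division exists. The price is a noise threshold strictly below $1/2$, which we determine exactly.

**Summary of Contributions.**

- We give a necessary and sufficient test for a label graph to tolerate any noise (Theorem 1).
- We find the exact worst-case tolerance, $\sqrt2-1$, of binary ILFs whose labels are unions of unseen labels, and the exact trade-off between the two kinds of error (Theorem 2). This is the main result.
- We show that the worst-case tolerance of the corresponding multi-class ILFs is $\Theta(1/\log k)$ (Theorem 3).
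- We deduce that $\log_2k+\log_2\log_2k+O(1)$ binary ILFs are necessary and sufficient, about half of what Kruskal's condition needs. We also obtain a generalization bound that does not assume estimability (Theorem 4).

## 2 Related Work

Table 1 compares the closest results.

*Table 1: Guarantees for learning unseen labels from indirect votes.*

| Work | Condition | Guarantee |
|---|---|---|
| Zhang et al. (2022) | one differing relation per pair | two labels cannot be exchanged |
| Yu et al. (2022) | three groups of sources, two of which each isolate every class | generic identifiability up to relabeling |
| Gu & Xu (2020) | sufficient conditions on a design matrix | identifiability for positive priors |
| This paper | three separating sources per pair | recovery for every prior, with a sharp noise threshold |

**Weak Supervision:** Our noise model is that of Dawid & Skene (1979), applied to the question each ILF answers. Yu et al. (2022) study sources that vote for sets of classes. Their accuracies may depend on the class but their errors are uniform, so neither model contains the other. Platanios et al. (2017) estimate accuracies from exclusion and subsumption constraints.

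**Latent Class Models:** The binary model of Theorem 2 is the two-parameter restricted latent class model. Gu & Xu (2020) give sufficient conditions for it, which are also necessary for certain designs. Bowers & Culpepper (2024) treat multi-class analogues through Kruskal's theorem. Lovitz & Petrov (2023) generalize that theorem, and Wang & Yuan (2026) strengthen their criterion for nonnegative factors. To our knowledge, no earlier work shows that pairwise separation suffices up to a universal noise level, or that this level is below $1/2$.

**Codes and Tensors:** Describing classes by codewords goes back to Dietterich & Bakiri (1995), and Lovett & Zhang (2017) study the recovery of sparse distributions under unknown bit flips. Our proofs borrow the following ideas:

- the convexity of the norm along one-parameter groups (Kempf & Ness, 1979), used on supports without adjacent points as in Franz (2002);
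- minimal supports, used for quantum stabilizer codes by Rains (1999) and Van den Nest et al. (2005), and applied here to arbitrary nonnegative tensors;
- the discrete uncertainty principle (Donoho & Stark, 1989; Meshulam, 2006);
- the invariance of divisible codes under small rotations, familiar from quantum computing (Bravyi & Kitaev, 2005).

## 3 Preliminary: Weak Indirect Supervision

**Definitions and notations.** Labels are nonempty sets of data points, and the label graph $G$ records whether two labels are exclusive, overlapping or nested. The *unseen* labels $\mathcal Y$ partition the data, and $k=|\mathcal Y|\ge2$. There are $n$ ILFs. The label space $\mathcal Y_j$ of ILF $j$ also partitions the data, with a label "other" added if needed. A *binary* ILF asks whether a point has one seen label $s$, and answers $1$ or $0$.

A data point $X$ has a true unseen label $Y$, true answers $\bar Y\in\prod_j\mathcal Y_j$, and observed votes $\hat Y\in\prod_j\mathcal Y_j$.

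**Separation.** Let $N_j(y)\subseteq\mathcal Y_j$ be the set of labels that are not exclusive with $y$. If $Y=y$, then $\bar Y$ lies in the box $Q_y=\prod_jN_j(y)$.

ILF $j$ *separates* $y$ and $y'$ if $N_j(y)\cap N_j(y')=\emptyset$. The *separation* $d(G)$ is the minimum, over pairs of distinct unseen labels, of the number of ILFs that separate them.

An ILF is *crisp* if each of its labels is a union of unseen labels, so that every $N_j(y)$ is a singleton. In the example above, "domestic" is crisp. A detector for "husky" is not crisp, and it separates no pair.

## 4 Probabilistic Label Model

An *explanation* $\Theta$ consists of any distribution $\pi$ on pairs $(y,z)$ with $z\in Q_y$, and a column-stochastic confusion matrix $A_j$ for each ILF. It defines

$$P_\Theta(Y=y,\hat Y=v)=\sum_{z\in Q_y}\pi(y,z)\prod_{j=1}^nA_j(v_j,z_j).$$

The true answers may be arbitrarily dependent, while the ILFs err independently given those answers. We say $\Theta$ has *noise at most $\eta$* if all diagonal entries of all $A_j$ are at least $1-\eta$.

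This is the latent structure of the model of Zhang et al. (2022), with a free label distribution in place of their log-linear one. We omit their pseudo accuracy factors, which let a vote depend on $Y$ beyond the true answer. Enforcing the relations among seen labels as well would only shrink the set of explanations, so our positive results would still hold. Our negative results for binary or crisp ILFs would also hold (Appendix B).

**The goal of WIS.** The end model is trained on the probabilistic labels $P_\Theta(Y\mid\hat Y)$. These must be inferred from the law $P_\Theta(\hat Y)$ of the votes alone.

## 5 Recoverability of Unseen Labels

**Definition 1 (Recoverability).** The unseen labels are *recoverable* within a class of explanations if any two members with the same law of $\hat Y$ have the same law of $(Y,\hat Y)$. The *tolerance* $\eta^*(G)$ is the supremum of the $\eta<1/2$ such that they are recoverable among explanations with noise at most $\eta$. It is zero if there is no such $\eta$.

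The definition allows neither relabeling nor an exceptional set of priors.

**A Testable Condition.** The first result covers all label graphs.

**Theorem 1.** *$\eta^*(G)>0$ if and only if $d(G)\ge3$. In that case $\eta^*(G)\ge1/(6k)$.*

The animal example passes the test of Zhang et al., but only one source separates "dog" from "wolf", so its tolerance is zero. Necessity here refers to all label distributions together. A graph with $d(G)\le2$ may still be identifiable at particular priors.

**The Threshold for Binary ILFs.** Theorem 1 uses a perturbation argument, which needs errors to be rare. At constant noise a typical vote vector has order $n$ errors, while separation three corrects only one. Nevertheless the posterior is still determined.

**Theorem 2.**

*(a) Suppose a set $I$ of crisp binary ILFs separates every pair of unseen labels at least three times. Consider the explanations in which each $j\in I$ has false positive rate at most $\alpha_j$ and false negative rate at most $\beta_j$, where*

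$$(1+\alpha_j)(1+\beta_j)<2. \tag{1}$$

*The unseen labels are recoverable in this class. No condition is needed on the other ILFs.*

*(b) Let $\alpha,\beta\in(0,1)$ satisfy $(1+\alpha)(1+\beta)\ge2$. For every $d$ there is a label graph with crisp binary ILFs and $d(G)\ge d$ whose unseen labels are not recoverable under the bounds $\alpha,\beta$.*

Condition (1) says that the guaranteed odds ratio $(1-\alpha)(1-\beta)/(\alpha\beta)$ exceeds $2$. Being better than chance means that it exceeds $1$. The condition covers precise rules with low recall, such as $\alpha=0.05$ and $\beta=0.9$.

**Corollary 1.** *Suppose all ILFs are binary and none of their seen labels has the overlapping relation to an unseen label. Then $\eta^*(G)=0$ if $d(G)\le2$, and $\eta^*(G)\ge\sqrt2-1$ if $d(G)\ge3$. Graphs of arbitrarily large separation have $\eta^*(G)=\sqrt2-1$.*

*Proof.* Each seen label is either a union of unseen labels or a proper subset of one. In the second case its ILF separates no pair. Apply Theorems 1 and 2 with $\alpha=\beta$. ∎

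To prove Theorem 2(a), we write the change between two explanations as a tensor product of $2\times2$ matrices. After rescaling, each factor is triangular, positive definite or a rotation. An ordering argument removes the first kind and convexity removes the second. Nonnegativity of the prior then forces a rotation by exactly $45^\circ$, which (1) excludes.

**An Example at the Threshold.** Take sixteen unseen labels indexed by the words $c$ of the extended Hamming code of length eight, and let ILF $j$ predict $c_j$. Then $d(G)=4$. Put $\eta=\sqrt2-1$, and write $|c|$ for the number of ones in $c$. The following explanations give identical laws of the votes.

- The prior is proportional to $\eta^{|c|}$, and every ILF makes only false positives, at rate $\eta$.
- The prior is proportional to $\eta^{8-|c|}$, and every ILF makes only false negatives, at rate $\eta$.

The all-zero class contains 71% of the data in the first and 0.06% in the second.

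**The Number of ILFs.** If seen labels can be chosen freely, the test determines how many are needed.

**Corollary 2.** *The least number of binary ILFs giving positive tolerance for $k$ unseen labels is the least length of a binary code with $k$ words and minimum distance at least three. This is $\log_2k+\log_2\log_2k+O(1)$, and that many ILFs achieve tolerance at least $\sqrt2-1$.*

*Proof.* If $d(G)\ge3$, one point from each $Q_y$ gives such a code. Conversely, the coordinates of such a code define crisp ILFs. The length follows from the Hamming bound and shortened Hamming codes. ∎

By comparison, Kruskal's condition needs three groups whose Kruskal ranks sum to at least $2k+2$. Two of these ranks must exceed $k/2$, which takes more than $2\log_2k-2$ binary ILFs.

**Multi-class ILFs.** A third output removes the constant threshold.

**Theorem 3.**

*(a) Suppose a set $I$ of crisp ILFs, with any numbers of outputs, separates every pair at least three times. The unseen labels are recoverable when the ILFs in $I$ have noise at most $1/(4\log_2(2k))$.*

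*(b) For every $t\ge2$ there is a label graph with $n=3^t$ crisp three-output ILFs, $k=3^{n-t-1}$ and $d(G)\ge3$ such that $\eta^*(G)\le6/\log_2k$. Moreover, for every fixed $d$, graphs with crisp three-output ILFs and $d(G)\ge d$ can have arbitrarily small tolerance.*

Hence the worst tolerance among graphs with crisp ILFs, $d(G)\ge3$ and at most $k$ unseen labels is $\Theta(1/\log k)$.

## 6 Training an End Model

**Learning Objective.** Fix the class of explanations in Theorem 2(a) or 3(a). Let $\hat\Theta$ maximize the likelihood of $m$ independent vote vectors over this class. For an end model $f_W$ and a loss with values in $[0,H]$, let $\ell(W)$ be the true risk. Let $\ell_{\hat\Theta}(W)$ be the risk when the label is drawn from $P_{\hat\Theta}(Y\mid\hat Y)$.

**Generalization Error Bound.** Following Ratner et al. (2016) and Zhang et al. (2022), assume that $Y$ is independent of $X$ given $\hat Y$. Assume also that training returns $\hat W$ with $\mathbb E[\ell_{\hat\Theta}(\hat W)-\inf_W\ell_{\hat\Theta}(W)]\le\chi$.

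**Theorem 4.** *Let the true explanation $\Theta^*$ lie in the class and give every unseen label positive probability. There is a finite $K$, independent of $m$ and of the end model, such that*

$$\mathbb E\|P_{\hat\Theta}(Y,\hat Y)-P_{\Theta^*}(Y,\hat Y)\|_1^2\le\frac Km,\qquad \mathbb E\,\ell(\hat W)-\inf_W\ell(W)\le\chi+4H\sqrt{\frac Km}.$$

**Interpreting the Bound.** The earlier bound assumes an accurate unbiased estimator and small posterior variances. Here these are replaced by a count on the label graph and a bound on the error rates. The constant $K$ depends on $G$, the noise bounds and $\Theta^*$, and we do not estimate it.

## 7 Conclusion

Three separating sources per pair are necessary and sufficient for WIS to tolerate noise under every label distribution. The worst-case tolerance is exactly $\sqrt2-1$ for crisp binary sources, and $\Theta(1/\log k)$ for crisp multi-class sources.

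Two questions remain open. When the separating binary ILFs overlap unseen labels, our results place the worst-case tolerance only between $1/(6k)$ and $\sqrt2-1$. We also give no polynomial-time algorithm that reaches the threshold.

**Reproducibility Statement.** The paper has no experiments. The four theorems are proved in Appendices A–E.

---

# Supplementary Materials

## A Notation and Lemmas

### A.1 Simplifying the Notation

We view functions on a product of finite alphabets as tensors, and write $e_c$ for the indicator of the point $c$. Distances are Hamming distances. A tensor is *spread* if distinct points of its support are at distance at least three. The norm of a matrix is its $\ell_1$ operator norm.

For two explanations $\Theta,\Theta'$ with invertible confusion matrices, put

$$B_j=(A_j')^{-1}A_j,\qquad B=\bigotimes_jB_j.$$

The columns of $B_j$ sum to one. If both explanations have noise at most $\eta<1/2$, then $\|A_j-A_j'\|\le2\eta$ and $\|(A_j')^{-1}\|\le1/(1-2\eta)$. So for $w\ge1$,

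$$\eta\le\frac1{2w+4}\quad\Longrightarrow\quad\|B_j-\mathrm{Id}\|\le\frac{2\eta}{1-2\eta}\le\frac1{w+1}. \tag{2}$$

In Theorems 2–4, let $c(y)$ be the vector of true answers of the ILFs in $I$ on class $y$. Define $p(c(y))=P_\Theta(Y=y)$ and $p=0$ elsewhere, and define $p'$ from $\Theta'$ in the same way. Both are spread. With tensor products taken over $I$, equal laws of the votes imply

$$p'=Bp. \tag{3}$$

### A.2 Lemmas

**Lemma 1.** *In this setting, suppose the votes have equal laws and $Be_c$ is a multiple of $e_c$ for every $c\in\operatorname{supp}p$. Then $p=p'$, the matrices $A_j,A_j'$ agree in column $c_j$ for all such $c$ and all $j\in I$, and the laws of $(Y,\hat Y)$ agree.*

*Proof.* Each $B_je_{c_j}$ is a multiple of $e_{c_j}$ with sum one, so it equals $e_{c_j}$. This gives the first two claims. Write $A_I=\bigotimes_{j\in I}A_j$. Since the ILFs in $I$ are crisp,

$$P_\Theta(y,v)=(A_Ie_{c(y)})(v_I)\,P_\Theta(y,v_{I^c}). \tag{4}$$

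The vectors $A_Ie_{c(y)}$ for labels of positive probability are linearly independent and common to both explanations. Summing (4) over $y$ shows that the law of the votes determines each $P_\Theta(y,v_{I^c})$. ∎

The next lemma removes triangular structure. Let each $B_j$ be invertible with nonzero diagonal entries. Draw an arc $u\to u'$ on the $j$th alphabet whenever $u'\ne u$ and $B_j(u',u)\ne0$. A *cell* is a product $T=\prod_jT_j$ of strongly connected components. A factor $T_j$ is *nontrivial* if $|T_j|\ge2$. Put $B_T=\bigotimes_jB_j[T_j,T_j]$. These blocks are invertible because $B_j$ is block triangular.

**Lemma 2.** *Let $p$ and $p'=Bp$ be spread. Either $Be_c$ is a multiple of $e_c$ for every $c\in\operatorname{supp}p$, or some cell $T$ with a nontrivial factor satisfies $p|_T\ne0$ and $B_T(p|_T)=p'|_T$.*

*Proof.* Number the components of each alphabet by distinct integers that do not decrease along arcs. The *height* $h(z)$ is the sum of the numbers of the components containing the $z_j$. An *exit* is a point obtained from a point of $\operatorname{supp}p$ by moving one coordinate along an arc. If there are no exits, the first alternative holds. Otherwise let $h_0$ be the least height of an exit.

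*Claim.* If $h(z)\le h_0$, $b\in\operatorname{supp}p$, $B(z,b)\ne0$ and $\operatorname{dist}(z,b)\ge2$, then $b$ and $z$ lie in the same cell.

Indeed, in each coordinate either $b_j=z_j$ or $b_j\to z_j$ is an arc. Suppose the arc changes component in coordinate $j$. Choose $i\ne j$ with $b_i\ne z_i$. Moving only $b_i$ to $z_i$ gives an exit of height below $h(z)$, which is impossible. This proves the claim.

Take an exit $x$ of height $h_0$, obtained from $c\in\operatorname{supp}p$. Since $p'$ is spread, it vanishes at some $z\in\{c,x\}$. But $B(z,c)p(c)\ne0$, so another $b\in\operatorname{supp}p$ has $B(z,b)\ne0$. We have $\operatorname{dist}(z,b)\ge2$ and $h(z)\le h_0$. By the claim, $b$ and $z$ share a cell $T$. This cell has height at most $h_0$ and at least two nontrivial factors, and $p|_T\ne0$.

It remains to show that no $b'\in\operatorname{supp}p\setminus T$ has $B(z',b')\ne0$ for some $z'\in T$. By the claim, such a $b'$ would differ from $z'$ in just one coordinate $j$, and so $h(b')<h_0$. Choose a nontrivial factor $T_i$ with $i\ne j$. Moving $b_i'$ along an arc inside $T_i$ gives an exit of height $h(b')<h_0$, a contradiction. ∎

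**Lemma 3.** *Let $w\ge1$, and let the boxes $Q_y$ be at pairwise distance at least three. Suppose each box has at most $w$ factors smaller than the whole alphabet, and $\|B_j-\mathrm{Id}\|\le1/(w+1)$ for all $j$. Let $f_y$ be supported on $Q_y$. If $\sum_yBf_y$ is supported on $\bigcup_yQ_y$, then each $Bf_y$ is supported on $Q_y$.*

*Proof.* Fix $y$, write $Q_y=\prod_jN_j$, and let $F$ index its proper factors. Put

$$M_j=B_j[N_j,N_j],\qquad L_j=B_j[N_j^c,N_j]\,M_j^{-1},\qquad\varphi=\Big(\bigotimes_jM_j\Big)f_y.$$

Then $\|M_j^{-1}\|\le(w+1)/w$ and $\|L_j\|\le1/w$. We have $Bf_y=\sum_{S\subseteq F}L_S\varphi$, where $L_S$ applies $L_j$ in each coordinate $j\in S$. The term $L_S\varphi$ is supported on points that leave $Q_y$ in exactly the coordinates $S$.

The $\ell_1$ mass of $Bf_y$ at distance one from $Q_y$ is therefore $a_y=\sum_{j\in F}\|L_j\varphi\|_1$. For $|S|\ge2$,

$$\|L_S\varphi\|_1\le w^{1-|S|}\min_{j\in S}\|L_j\varphi\|_1\le\tfrac12w^{1-|S|}\sum_{j\in S}\|L_j\varphi\|_1.$$

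So its mass at distance at least two is at most $\frac12\big((1+1/w)^{w-1}-1\big)a_y\le\frac{e-1}2a_y$.

A point at distance one from $Q_y$ is at distance at least two from every other box, and $\sum_{y'}Bf_{y'}$ vanishes there. Summing over all such points and all $y$ gives $\sum_ya_y\le\frac{e-1}2\sum_ya_y$. Since $(e-1)/2<1$, every $a_y$ is zero. Hence $Bf_y$ has no mass outside $Q_y$. ∎

## B Proof of Theorem 1

### B.1 Necessary Condition

Suppose at most two ILFs separate $y$ and $y'$. Choose $z\in Q_y$ and $z'\in Q_{y'}$ that agree on all other ILFs. For any $\varepsilon\in(0,1/2)$ we give two explanations supported on $(y,z)$ and $(y',z')$. They have the same law of the votes and different class priors. All errors not mentioned have probability zero.

*Distance zero.* Any two different priors work.

*Distance one.* In the first explanation $Y=y$ always, and the separating ILF $j$ reports $z_j'$ for $z_j$ with probability $\varepsilon$. In the second there is no noise and $P(Y=y')=\varepsilon$.

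*Distance two.* Write $z=00$ and $z'=11$ on the separating coordinates. Put $q=(1-\varepsilon)/(2-\varepsilon)$, so that $q=(1-q)(1-\varepsilon)$ and $q\ne1/2$. In the first explanation $P(Y=y')=q$, and the first ILF turns $0$ into $1$ with probability $\varepsilon$. In the second $P(Y=y')=1-q$, and the second ILF turns $1$ into $0$ with probability $\varepsilon$. Both give $00,10,11$ the probabilities $q,(1-q)\varepsilon,q$.

Hence $\eta^*(G)=0$. ∎

*Remark.* For crisp ILFs each $Q_y$ is a single point, which obeys all relations among seen labels. For binary ILFs, $z$ and $z'$ can also be chosen to obey them. Choose such a pair at minimum distance, and suppose it differs at a nonseparating $j$. By symmetry assume $z_j'\in N_j(y)$. Some data point of class $y$ then has true answers $z''$ with $z_j''=z_j'$. Pairwise constraints on bits are preserved by coordinatewise majority. The majority of $z,z',z''$ lies in $Q_y$ and is closer to $z'$ than $z$ is, a contradiction.

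### B.2 Sufficient Condition

Choose three separating ILFs for each pair. Enlarge each $Q_y$ by dropping its constraints outside the at most $w=3(k-1)$ ILFs chosen for pairs containing $y$. The enlarged boxes are still at pairwise distance at least three.

Let $\Theta,\Theta'$ have noise at most $1/(6k)$ and the same law of the votes. Put $f_y=\pi(y,\cdot)$ and $f_y'=\pi'(y,\cdot)$, so that $\sum_yBf_y=\sum_yf_y'$. Since $6k\ge2w+4$, inequality (2) and Lemma 3 show that $Bf_y$ is supported on the enlarged box of $y$. These boxes are disjoint, so $Bf_y=f_y'$. Applying $\bigotimes_jA_j'$ gives $P_\Theta(y,\cdot)=P_{\Theta'}(y,\cdot)$. ∎

## C Proof of Theorem 2

### C.1 The Main Proposition

For a $2\times2$ matrix $M$ with positive diagonal, define

$$\kappa(M)=\frac{M(0,1)\,M(1,0)}{M(0,0)\,M(1,1)}.$$

**Proposition 1.** *Let $r\ge1$, and let $B_1,\dots,B_r$ be real $2\times2$ matrices with positive diagonal, nonzero off-diagonal entries and positive determinant. Suppose $\psi$ and $\psi'=(\bigotimes_jB_j)\psi$ are nonzero, nonnegative and spread. Then $\kappa(B_i)=-1$ for some $i$.*

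*Proof.* Put

$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\tau=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad R(\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{pmatrix}.$$

A subscript $j$ means that the matrix acts on coordinate $j$.

**Step 1: rescaling.** A $2\times2$ matrix with nonzero entries is determined, up to positive row and column scalings, by its signs and $\kappa$. Such scalings can be absorbed into $\psi$ and $\psi'$ without changing their signs or supports. Since $\kappa(B_j)<1$ and $\kappa(B_j)\ne0$, we may assume that each $B_j$ has one of two forms:

- $B_j=\exp(t_j\sigma)$ with $t_j\ne0$, where $\kappa(B_j)=\tanh^2t_j$;
- $B_j=R(\theta_j)$ with $0<|\theta_j|<\pi/2$, where $\kappa(B_j)=-\tan^2\theta_j$.

Thus $\psi'=Re^{D}\psi$. Here $D=\sum_jt_j\sigma_j$ runs over the factors of the first form, and $R$ is the product of the rotations. The operator $D$ is symmetric, $R$ is orthogonal, and they commute because they act on different coordinates.

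**Step 2: every factor is a rotation.** Let $g(s)=\|e^{sD}\psi\|_2^2$. The operator $D$ links only adjacent points, and neither support contains adjacent points. Therefore

$$g'(0)=2\langle\psi,D\psi\rangle=0,\qquad g'(1)=2\langle\psi',D\psi'\rangle=0.$$

But $g''(s)=4\|De^{sD}\psi\|_2^2\ge0$. So $g''$ vanishes on $[0,1]$, and $D\psi=0$.

Suppose factor $j$ has the first form. Take $c\in\operatorname{supp}\psi$ and flip its $j$th bit to obtain $x$. The only neighbor of $x$ in $\operatorname{supp}\psi$ is $c$, so $(D\psi)(x)=t_j\psi(c)\ne0$. This is a contradiction, and hence $\psi'=R\psi$.

**Step 3: some angle is $\pm45^\circ$.** Each $Re_c$ has full support and so is not spread. Thus $\operatorname{supp}\psi$ has at least two points. Among all pairs of distinct points that both lie in $\operatorname{supp}\psi$ or both lie in $\operatorname{supp}\psi'$, choose a closest pair. Let $S$ be the set of coordinates where it differs, so $|S|\ge3$. Exchanging $\psi$ and $\psi'$ only negates the angles, so assume the pair lies in $\operatorname{supp}\psi$.

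Fix distinct $i,j\in S$, and define

$$M=\sigma_i\,\tau_j\prod_{l\in S\setminus\{i,j\}}\big(R(\theta_l)\,\sigma\,R(\theta_l)^\top\big)_l.$$

This operator links only points that differ at $i$, agree at $j$ and agree outside $S$. Such points are distinct and at distance less than $|S|$. Hence $\langle\psi',M\psi'\rangle=0$.

On the other hand,

$$R^\top MR=(\cos2\theta_i\,\sigma_i+\sin2\theta_i\,\tau_i)\,(\cos2\theta_j\,\tau_j-\sin2\theta_j\,\sigma_j)\prod_{l\in S\setminus\{i,j\}}\sigma_l.$$

Expand this into four terms. Each of the three terms containing a $\tau$ flips exactly the bits in a proper subset of $S$. That subset is nonempty because $|S|\ge3$. By the choice of $S$, these terms contribute nothing to $\langle\psi,R^\top MR\psi\rangle$. Writing $u^S$ for $u$ with the bits in $S$ flipped, we obtain

$$0=\langle\psi',M\psi'\rangle=-\cos2\theta_i\,\sin2\theta_j\sum_u\psi(u)\,\psi(u^S).$$

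The sum is positive, since $\psi\ge0$ and the chosen pair contributes to it. Also $\sin2\theta_j\ne0$. Hence $\cos2\theta_i=0$ and $\kappa(B_i)=-1$. ∎

### C.2 Proof of Theorem 2(a): Sufficient Condition

Fix $j\in I$. Let $a,b$ be its false positive and false negative rates under $\Theta$, and let $a',b'$ be those under $\Theta'$. Condition (1) gives $\alpha_j+\beta_j<1$, and direct multiplication gives

$$A_j=\begin{pmatrix}1-a&b\\a&1-b\end{pmatrix},\qquad B_j=\frac1{1-a'-b'}\begin{pmatrix}1-a-b'&b-b'\\a-a'&1-a'-b\end{pmatrix}.$$

So $B_j$ has positive diagonal and positive determinant.

We claim that $\kappa(B_j)>-1$. Suppose $\kappa(B_j)<0$. Exchanging the explanations leaves $\kappa$ unchanged, so assume $a>a'$ and $b'>b$. Then

$$\frac{a-a'}{1-a'-b}\le\frac a{1-b},\qquad\frac{b'-b}{1-b}\le b'.$$

It follows that

$$|\kappa(B_j)|=\frac{(a-a')(b'-b)}{(1-a-b')(1-a'-b)}\le\frac{ab'}{1-a-b'}\le\frac{\alpha_j\beta_j}{1-\alpha_j-\beta_j}<1,$$

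where the last inequality is (1).

Now assume the votes have equal laws, and apply Lemma 2 to (3). Suppose its second alternative holds, with cell $T$. In each nontrivial factor of $T$, both off-diagonal entries of $B_j$ are nonzero. The other factors contribute positive scalars, which we absorb into $p|_T$. The restrictions $p|_T$ and $p'|_T$ are nonzero, nonnegative and spread. Proposition 1 gives an $i$ with $\kappa(B_i)=-1$, contrary to the claim. So the first alternative holds, and Lemma 1 completes the proof. ∎

### C.3 Proof of Theorem 2(b): Sharpness

By decreasing $\beta$, assume $(1+\alpha)(1+\beta)=2$. Equivalently,

$$\frac\alpha{1-\alpha}=\frac{1-\beta}{2\beta}. \tag{5}$$

Let $C\subseteq\mathbb F_2^n$ be a self-dual code of minimum distance at least $d$. The Reed–Muller code $\mathrm{RM}(s,2s+1)$ is self-dual with distance $2^{s+1}$, so it serves for large $s$ (MacWilliams & Sloane, 1977). The case $s=1$ is the example in Section 5. Take $C$ as the set of unseen labels, and let ILF $j$ predict the seen label $\{c\in C:c_j=1\}$.

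Let $\nu(v)$ count the words $c\in C$ with $c\le v$ coordinatewise, and let $\bar v$ be the complement of $v$. The projection of $C$ onto the support of $v$ has dimension $n/2-\log_2\nu(\bar v)$. By self-duality, its orthogonal complement consists of the words counted by $\nu(v)$. Hence

$$\nu(v)=2^{|v|-n/2}\,\nu(\bar v). \tag{6}$$

All words of $C$ have even weight, so $C$ contains the all-ones word. Thus $\nu(\bar v)$ also counts the words $c\ge v$.

Let $\Theta$ have prior proportional to $\alpha^{|c|}$, false positive rates $\alpha$ and no false negatives. Then

$$P_\Theta(v)\propto\sum_{c\le v}\alpha^{|c|}\,\alpha^{|v|-|c|}(1-\alpha)^{n-|v|}\propto\Big(\frac\alpha{1-\alpha}\Big)^{|v|}\nu(v).$$

Let $\Theta'$ have prior proportional to $\beta^{n-|c|}$, false negative rates $\beta$ and no false positives. By (6),

$$P_{\Theta'}(v)\propto\sum_{c\ge v}\beta^{n-|c|}\,\beta^{|c|-|v|}(1-\beta)^{|v|}\propto\Big(\frac{1-\beta}{2\beta}\Big)^{|v|}\nu(v).$$

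By (5), the two laws are equal. The priors differ, since the most likely class is all zeros under $\Theta$ and all ones under $\Theta'$. ∎

## D Proof of Theorem 3

### D.1 An Uncertainty Principle

**Lemma 4.** *Let $M_1,\dots,M_r$ be invertible matrices with at least two nonzero entries in every column. For every $f\ne0$,*

$$|\operatorname{supp}f|\cdot\Big|\operatorname{supp}\Big(\bigotimes_jM_j\Big)f\Big|\ge2^r.$$

*Proof.* The case $r=1$ is immediate. For the induction step, view $f$ as a matrix $F$ and put $N=\bigotimes_{j\ge2}M_j$. The image of $f$ is $M_1FN^\top$. Let $FN^\top$ have $a$ nonzero rows and $b$ nonzero columns. Then $F$ has $a$ nonzero rows, and by induction each has at least $2^{r-1}/b$ nonzero entries. Likewise $M_1FN^\top$ has $b$ nonzero columns, each with at least $2/a$ nonzero entries. Multiplying the two totals gives $2^r$. ∎

### D.2 Proof of Theorem 3(a): Sufficient Condition

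Put $w=2\log_2k$. By (2), $\|B_j-\mathrm{Id}\|\le1/(w+1)$ for $j\in I$, so the diagonal entries are nonzero. Apply Lemma 2 to (3), and suppose its second alternative holds. Let the cell $T$ have $r\ge1$ nontrivial factors. The trivial factors contribute a nonzero scalar, which we absorb into $p|_T$.

Every column of a nontrivial block $B_j[T_j,T_j]$ contains its diagonal entry and the entry of an outgoing arc. Both $p|_T$ and $p'|_T$ have at most $k$ nonzero entries. Lemma 4 gives $2^r\le k^2$, so $r\le w$.

The blocks inherit the norm bound. We may therefore apply Lemma 3 on the product of the nontrivial factors, taking the single points $c(y)\in T$ as boxes. It shows that $B_Te_c$ is a multiple of $e_c$ for each $c\in\operatorname{supp}p|_T$. This contradicts the two nonzero entries in each column. So the first alternative holds, and Lemma 1 applies. ∎

### D.3 Proof of Theorem 3(b): Sharpness

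Index $n=3^t$ ILFs by the points of $\mathbb F_3^t$. For $s\ge1$, let $V\subseteq\mathbb F_3^n$ be the space of polynomial functions of degree at most $s$. Take $C=V^\perp$ as the set of unseen labels, and let ILF $j$ predict $c_j$. When $C\ne0$, which holds for large $t$, translation invariance shows that each coordinate takes all three values.

The code $C$ has minimum distance at least $s+2$. Otherwise, a product of at most $s$ affine functions would vanish at all but one point of the support of some nonzero word. That product would not be orthogonal to the word.

For $f\in V$, let $n_u(f)$ be the number of points where $f=u$. Suppose an integer $N\ge9$ divides $n_1(f)-n_2(f)$ for every $f\in V$. Put

$$\theta=\frac\pi N,\qquad\eta=\frac{2\sin\theta}{\sqrt3\cos\theta+3\sin\theta}\le\frac{2\pi}{\sqrt3\,N}.$$

With $\omega=e^{2\pi i/3}$, the number $\zeta=1-\eta+\eta\omega$ has argument $\theta$.

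Give both explanations the uniform prior on $C$. Under $\Theta$, each ILF adds $1$ to its true answer with probability $\eta$. Under $\Theta'$, each subtracts $1$ with probability $\eta$. For $f\in\mathbb F_3^n$,

$$\mathbb E_\Theta\,\omega^{\langle f,\hat Y\rangle}=\mathbf 1\{f\in V\}\;\zeta^{n_1(f)}\,\bar\zeta^{\,n_2(f)},$$

and the corresponding coefficient under $\Theta'$ is its complex conjugate. For $f\in V$, the angle $\theta(n_1(f)-n_2(f))$ is a multiple of $\pi$. So all these coefficients are real, and the votes have the same law.

The joint laws differ, because $\hat Y_1=c_1(Y)+1$ has probability $\eta$ under $\Theta$ and zero under $\Theta'$. Hence $\eta^*(G)\le2\pi/(\sqrt3N)$.

For $s=1$, nonconstant affine functions have $n_1=n_2$, and constants have $n_1-n_2\in\{0,\pm n\}$. So we may take $N=n$. Here $k=3^{n-t-1}$, and

$$\eta^*(G)\le\frac{2\pi\log_23}{\sqrt3\,\log_2k}<\frac6{\log_2k}.$$

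For general $s$ we use the theorem of Ax (1964): the number of zeros in $\mathbb F_3^t$ of a polynomial of degree at most $s$ is divisible by $3^{\lceil t/s\rceil-1}$. Applied to $f-1$ and $f-2$, it allows $N=3^{\lceil t/s\rceil-1}$. Fix $s\ge d-2$ and let $t\to\infty$. ∎

## E Proof of Theorem 4

**Local stability.** Let $\vartheta=(p,(A_j)_{j\in I})$, which ranges over a compact convex set. The votes of $I$ have law $\Phi(\vartheta)=A_Ip$. Every label of a crisp ILF contains an unseen label, and all unseen labels have positive probability. So the proofs of Theorems 2(a) and 3(a), through Lemma 1, show that $\vartheta^*$ is the only preimage of $\Phi(\vartheta^*)$.

The derivative of $\Phi$ at $\vartheta^*$ is injective. To see this, take a direction $(\dot p,(\dot A_j))$ in its kernel and put $E_j=A_j^{-1}\dot A_j$. The columns of $E_j$ sum to zero, and $\dot p+\sum_jE_jp=0$, where $E_j$ acts on coordinate $j$. Evaluate this identity at the point obtained from $c(y)$ by replacing $c_j(y)$ with $u\ne c_j(y)$. Separation three leaves only

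$$E_j(u,c_j(y))\,p(c(y))=0.$$

Thus every $E_j$ is zero, and then $\dot p=0$.

Injectivity of the derivative gives $\|\vartheta-\vartheta^*\|\le L\|\Phi(\vartheta)-\Phi(\vartheta^*)\|_1$ near $\vartheta^*$, for some $L$. Compactness and uniqueness of the preimage extend this to the whole class, with a larger $L$.

In (4), the factor $P_\Theta(y,v_{I^c})$ is the entry $(c(y),v_{I^c})$ of $(A_I^{-1}\otimes\mathrm{Id})P_\Theta(\hat Y)$. So the joint law is a Lipschitz function of $\vartheta$ and $P_\Theta(\hat Y)$. For some finite $L'$ and all $\Theta$ in the class,

$$\|P_\Theta(Y,\hat Y)-P_{\Theta^*}(Y,\hat Y)\|_1\le L'\,\|P_\Theta(\hat Y)-P_{\Theta^*}(\hat Y)\|_1.$$

**The label model.** Let $P_m$ be the empirical law of the votes, and let $M=\prod_j|\mathcal Y_j|$. Maximum likelihood gives

$$\mathrm{KL}\big(P_m\,\|\,P_{\hat\Theta}(\hat Y)\big)\le\mathrm{KL}\big(P_m\,\|\,P_{\Theta^*}(\hat Y)\big).$$

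The right side is at most the $\chi^2$ divergence, whose mean is at most $M/m$. Pinsker's inequality and the triangle inequality give $\mathbb E\|P_{\hat\Theta}(\hat Y)-P_{\Theta^*}(\hat Y)\|_1^2\le8M/m$. The first bound follows with $K=8ML'^2$.

**The end model.** Define the learned posterior arbitrarily where $P_{\hat\Theta}(v)=0$. Since $Y$ is independent of $X$ given $\hat Y$, every $W$ satisfies

$$|\ell_{\hat\Theta}(W)-\ell(W)|\le H\sum_{y,v}P_{\Theta^*}(v)\,\big|P_{\hat\Theta}(y\mid v)-P_{\Theta^*}(y\mid v)\big|\le2H\,\|P_{\hat\Theta}(Y,\hat Y)-P_{\Theta^*}(Y,\hat Y)\|_1.$$

So the excess risk of $\hat W$ under $\ell$ exceeds its excess risk under $\ell_{\hat\Theta}$ by at most twice the right side. Taking expectations and applying Jensen's inequality gives the second bound. ∎
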